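# Superlinear convergence of the modified inexact Levenberg-Marquardt method from most initial points near a class of singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified inexact Levenberg-Marquardt method (LMM) of Bao, Yu, Wang, Hu and Yao, with parameter $\eta\|f(x_k)\|^\delta$ and residual tolerance $\|f(x_k)\|^\nu$, where $\eta\ge1$, $\delta\in(0,1]$ and $\nu\in(1,2]$. Their theorem needs a Hölder error bound of order $\beta>2/(2+\delta)$. We obtain superlinear convergence for a class of problems containing every order $\beta=1/p$ with $p\geq 2$ an integer. Near a singular solution of a smooth equation that satisfies a weighted error bound of degree $p$, every sequence converges either with order $\min\{\nu,1+\delta\}$, or at best linearly to the singular solution itself. If the leading form of the equation has a strict saddle property, the initial points that allow the second behavior have density zero at that solution. For exact steps and all but countably many $\eta$ they have measure zero, which gives quadratic convergence almost everywhere when $\delta=1$. In the single case $(p,\delta)=(2,1)$, these results need $\eta$ to be large, and for inexact steps the density is only shown to tend to zero as $\eta\to\infty$. The hypotheses hold for all underdetermined holomorphic systems with a nondegenerate leading form.

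**Key words.** nonlinear least squares problems, inexact Levenberg-Marquardt method, Hölder error bound, singular solution, strict saddle.

**AMS subject classification.** 65K05, 65H10

## 1 Introduction

This paper concerns the nonlinear least squares problem
$$\min_{x\in\mathbb R^n}\tfrac12\|f(x)\|^2\tag{1.1}$$
for a smooth map $f:\mathbb R^n\to\mathbb R^m$ whose zero set $S$ is nonempty. Our main interest is the underdetermined case $m<n$.

The Levenberg-Marquardt method (LMM) can converge quadratically even when solutions are not isolated. This was proved under a local error bound by Yamashita and Fukushima [19] and Fan and Yuan [9], and for inexact steps by Dan et al. [8]. Bao et al. [5] proposed a modified inexact LMM, which solves
$$\big(f'(x_k)f'(x_k)^T+\lambda_k\mathbb I\big)s=-f(x_k),\qquad \lambda_k=\|f(x_k)\|^\delta,$$
up to a residual $O(\|f(x_k)\|^\nu)$ and takes the step $f'(x_k)^Ts$. Their main theorem [5, Theorem 3.1] assumes that $f'$ is Lipschitz near $x^*\in S$ and that the Hölder error bound
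$$\mu\,\mathrm d(x,S)\le\|f(x)\|^\beta\quad\text{for all $x$ near }x^*\tag{1.2}$$
holds with $\mu>0$ and $\beta>2/(2+\delta)$. For $\delta\in(0,1]$ and $\nu\in[1+\delta/2,2]$, it gives local convergence of order $\beta\min\{\nu,1+\delta\}$.

Other variants are analyzed in [4, 17, 18, 20]. For a Lipschitz Jacobian, Symoens et al. [17] reach $\beta>(\sqrt5-1)/2$. All superlinear results for the LMM under (1.2) that we know of require $\beta>1/2$. For smaller $\beta$, Ahookhosh et al. [4] prove convergence under a Łojasiewicz inequality, without a superlinear rate. For square systems, singular solutions are known to attract Newton-type iterates from large starlike domains, at a linear rate [10, 11]. The methods of $p$-regularity theory [7] restore fast convergence by altering the equation with higher derivatives.

In the present paper, we show that the unaltered method can remain superlinear when $\beta\le1/2$. We consider *conical solutions of degree $p\ge2$* (Definition 2.1), at which the best order in (1.2) is exactly $1/p$. We take $\lambda_k=\eta\|f(x_k)\|^\delta$, where $\eta\ge1$ is arbitrary unless $(p,\delta)=(2,1)$, in which case it must be large. Our results are as follows.

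- Every sequence started near a conical solution $x^*$ converges. Either its order is at least $\min\{\nu,1+\delta\}$, or it tends slowly to $x^*$ along a critical direction of the leading form of the equation (Theorem 3.1).
- If these critical directions are strict saddles, slow convergence is exceptional (Theorem 4.1, our main result). For arbitrary admissible residuals, the exceptional initial points have density zero at $x^*$; if $(p,\delta)=(2,1)$, their upper density tends to zero as $\eta\to\infty$. For exact steps and $\eta$ outside a countable set, they form a null set.
- The hypotheses hold for nondegenerate leading forms in two cases: holomorphic systems with $n>m$ and any $p$, and real systems with $p=2$ that satisfy an index condition (Proposition 5.1).

So that Theorem 3.1 contains [5, Theorem 3.1], we also treat $\beta>1/2$, where every nearby sequence has order $\min\{\nu,1+\delta\}$. That part is auxiliary; our contribution is the range $\beta\le1/2$.

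The idea of testing a degenerate critical point through its leading form on the sphere was used by Achour et al. [2] to prove that gradient flows avoid non-strict saddles. Here the avoided point is a global minimizer of (1.1), and the iteration is discrete, inexact and has two time scales. We also use the Łojasiewicz length argument [1, 14], the invariant cone argument of stable manifold theory [16], and saddle avoidance [13]. The device of varying a parameter to control preimages of null sets is taken from Muşat and Boumal [15].

Section 2 collects definitions and preliminary estimates. Section 3 proves local convergence and the dichotomy above. Section 4 shows that slow convergence is exceptional, and section 5 gives examples.

## 2 Notations and preliminary results

Norms are Euclidean, $\mathbf B(x,r)$ is a closed ball, and $\Pi_W$ is the orthogonal projection onto a subspace $W$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. For a matrix $A$ and $\lambda>0$, put
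$$A^\dagger_\lambda:=A^T(AA^T+\lambda\mathbb I)^{-1}=(A^TA+\lambda \mathbb I)^{-1}A^T.$$
By the singular value decomposition, $AA^\dagger_\lambda$ and $\mathbb I-AA^\dagger_\lambda$ have norm at most one. With $\varsigma$ ranging over the singular values of $A$, it also gives
$$\|A^\dagger_\lambda\|=\max_\varsigma\frac{\varsigma}{\varsigma^2+\lambda}\le\frac1{2\sqrt\lambda},\qquad(\mathbb I-AA^\dagger_\lambda)A=\lambda(A^\dagger_\lambda)^T,\tag{2.1}$$
$$\|(\mathbb I-AA^\dagger_\lambda)y\|^2\le\|y\|^2-\frac{\|A^Ty\|^2}{\|A\|^2+\lambda}.\tag{2.2}$$

Fix $x^*\in S$ with $f'$ Lipschitz near $x^*$, and translate so that $x^*=0$. Set
$$K:=\ker f'(0),\qquad R:=\operatorname{im}f'(0),\qquad Y:=R^\perp.$$
By the implicit function theorem, $M:=\{x\mid\Pi_Rf(x)=0\}$ is parametrized near $0$ by a map $\zeta$ on $K$ with $\Pi_K\zeta(u)=u$ and $\zeta(u)=u+O(\|u\|^2)$. The Lyapunov-Schmidt *reduced map* is
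$$g(u):=f(\zeta(u))\in Y.$$
Its derivative is Lipschitz, $g(0)=0$ and $g'(0)=0$. Let $Z:=g^{-1}(0)$. Near $0$ we have $S=\zeta(Z)$ and $\mathrm d(\zeta(u),S)\asymp\mathrm d(u,Z)$.

**Definition 2.1.** *Let $p\ge2$ be an integer.*

(i) *The solution $x^*$ is conical of degree $p$ if $f$ is $C^{p+3}$ near $x^*$, $g(u)=P(u)+O(\|u\|^{p+1})$ for a nonzero homogeneous polynomial map $P:K\to Y$ of degree $p$, and, for some $\mu>0$,*
$$\mu\|x-x^*\|^{p-1}\mathrm d(x,S)\le\|f(x)\|\quad\text{for all $x$ near }x^*.\tag{2.3}$$
*We call $P$ the leading form.*

(ii) *Let $\mathbb S$ be the unit sphere of $K$, let $\Phi:=\frac12\|P\|^2$, and let $G$ be the gradient of $\Phi|_{\mathbb S}$. A critical direction is a point $\omega\in\mathbb S$ with $G(\omega)=0$ and $P(\omega)\ne0$. The form $P$ has the strict saddle property if the Hessian of $\Phi|_{\mathbb S}$ has a negative eigenvalue at every critical direction.*

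**Remark 2.1.** For $p=1$, (2.3) would be the classical local error bound. Like that bound, it does not require $f'$ to have full rank anywhere. At a conical solution, (2.3) implies (1.2) with $\beta=1/p$. No larger order is possible: if $P(\omega)\ne0$, then $x=\zeta(t\omega)$ satisfies $\|f(x)\|\asymp t^p$ and $\mathrm d(x,S)\asymp t$.

The first lemma describes the case $\beta>1/2$. For $\beta=1$, compare Behling and Iusem [6].

**Lemma 2.1.** *If (1.2) holds with $\beta>1/2$, then $S=M$ near $x^*$.*

*Proof.* Put $D(u):=\mathrm d(u,Z)$. Then $D(u)\lesssim\|g(u)\|^\beta\lesssim\|u\|^{2\beta}$, so $D(u)\le\|u\|/20$ on a small ball. Suppose that $D(u_0)>0$ for arbitrarily small $u_0$. On that ball, $D(u)-\|u-u_0\|/8$ is positive at $u_0$ and negative when $\|u\|\ge2\|u_0\|$. A maximizer $\hat u$ therefore satisfies
$$\|\hat u\|\le2\|u_0\|,\qquad \Delta:=D(\hat u)>0,\qquad D(u)\le\Delta+\|u-\hat u\|/8.$$
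Take a unit vector $v$ with $\|g'(\hat u)v\|=\|g'(\hat u)\|$. There are $u',u''\in Z$ with $\|u'-\hat u\|=\Delta$ and $\|u''-\hat u-4\Delta v\|\le3\Delta/2$. Taylor's formula gives
$$\tfrac32\Delta\|g'(\hat u)\|\le\|g'(\hat u)(u''-u')\|\lesssim\Delta^2.$$
Hence $\|g(\hat u)\|\lesssim\Delta^2$ and $\Delta\lesssim\Delta^{2\beta}$, which is false for small $u_0$. □

**Lemma 2.2.** *Let $x^*$ be conical of degree $p$, and let $t:=\|u\|>0$ be small. Then*
$$\|g'(u)^Tg(u)\|\gtrsim t^{p-1}\|g(u)\|,\tag{2.4}$$
*and each singular value $\varsigma$ of $g'(u)$ satisfies $\varsigma\asymp t^{p-1}$ or $\varsigma\lesssim\|g(u)\|/t$.*

*Proof.* Write $g=g(u)$ and $g'=g'(u)$. Let $\bar u\in Z$ be nearest to $u$, and put $\Delta:=\|u-\bar u\|\le t$. By (2.3), $\|g\|\gtrsim t^{p-1}\Delta$. Since $\|g''\|\lesssim t^{p-2}$ on $\mathbf B(0,2t)$,
$$g=g'(u-\bar u)+O(\|g\|\Delta/t),\qquad\|g'-g'(\bar u)\|\lesssim\|g\|/t.\tag{2.5}$$
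Fix a small constant $c\in(0,1/2)$.

If $\Delta\le ct$, then $\langle g'^Tg,u-\bar u\rangle\ge\|g\|^2/2$, which gives (2.4). If $\Delta>ct$, then $\|g\|\gtrsim t^p$. Euler's identity $g'u=pg+O(t^{p+1})$ then yields $\langle g'^Tg,u\rangle\ge\|g\|^2$, and (2.4) follows again.

We always have $\varsigma\lesssim t^{p-1}$, which settles the second claim when $\Delta>ct$. Suppose that $\Delta\le ct$. Apply (2.4) at $\bar u+\theta v$, where $v$ is a right singular vector of $g'(\bar u)$, and let $\theta\to0$. This shows that the nonzero singular values of $g'(\bar u)$ are $\gtrsim t^{p-1}$. By (2.5), each $\varsigma$ satisfies $\varsigma\lesssim\|g\|/t$ or $t^{p-1}\lesssim\varsigma+\|g\|/t$, and the claim follows. □

Near a conical solution we use the coordinates $(u,a)\in K\times R$ given by
$$x=\psi(u,a):=\zeta(u)+\big(\Pi_Rf'(\zeta(u))\big)^\dagger a,$$
where $\dagger$ denotes the Moore-Penrose inverse. The map $\psi$ is a local $C^{p+2}$ diffeomorphism, its second term is normal to $M$ at $\zeta(u)$, and $u=\Pi_Kx+O(\|x\|^2)$. Put $F:=f\circ\psi$ and $\Gamma:=\psi'^T\psi'$. Since $F(u,0)=g(u)$ and $F_a(0,0)$ is the inclusion $\mathbb I_R$ of $R$, we have
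$$\begin{gathered}F=g(u)+a+O(\|x\|\|a\|),\qquad F_u=g'(u)+O(\|a\|),\qquad F_a=\mathbb I_R+O(\|x\|),\\ \Gamma_{uu}=\mathbb I+O(\|x\|),\qquad\Gamma_{ua}=O(\|a\|).\end{gathered}\tag{2.6}$$
In particular, $\|x\|\asymp\|u\|+\|a\|$ and $\|f(x)\|\asymp\|g(u)\|+\|a\|$.

We need two known facts. The first is due to Łojasiewicz [14], and is made uniform by the compactness of $\mathbb S$. The second is [13, Theorem 2].

**Lemma 2.3.** (i) *For each $b\in\mathbb R$ there is $\vartheta\in[1/2,1)$ such that $|\Phi(\omega)-b|^\vartheta\lesssim\|G(\omega)\|$ for all $\omega\in\mathbb S$ with $\Phi(\omega)$ near $b$. Every solution of $\dot\omega=-G(\omega)$ converges to a zero of $G$.*

(ii) *For a $C^1$ diffeomorphism of a manifold, consider the fixed points at which the differential has an eigenvalue of modulus greater than one. The points whose orbits converge to such a fixed point form a null set.*

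## 3 The modified inexact LMM and its local convergence analysis

**Algorithm 3.1**

Step 0. Fix $x_0\in\mathbb R^n$, $\delta\in(0,1]$, $\nu\in(1,2]$ and $\eta\ge1$. Put $k:=0$.

Step 1. Stop if $f(x_k)=0$.

Step 2. Put $\lambda_k:=\eta\|f(x_k)\|^\delta$. Find $s_k$ for which $r_k:=(f'(x_k)f'(x_k)^T+\lambda_k\mathbb I)s_k+f(x_k)$ satisfies $\|r_k\|\le\|f(x_k)\|^\nu$.

Step 3. Put $d_k:=f'(x_k)^Ts_k$ and $x_{k+1}:=x_k+d_k$. Increase $k$ by one and return to Step 1.

The choice $\eta=1$ covers all sequences of [5, Algorithm 3.1]. We call any output an *LM sequence*, continuing it constantly if the algorithm stops. It is *exact* if all $r_k=0$, and then we may take $\nu=2$. Note that $d_k=-f'(x_k)^\dagger_{\lambda_k}(f(x_k)-r_k)$.

Put $\kappa:=\min\{\nu,1+\delta\}$. An LM sequence is *fast* if it converges to some $\bar x\in S$ with
$$\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^\kappa).$$
When discussing a single step, we drop the index $k$, mark new quantities by $+$, and write $\rho:=\|f(x)\|$.

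**Lemma 3.1.** *Let $N\ge1$, and let $x\notin S$ and $\bar x\in S$ be near $x^*$. Suppose that $\|x-\bar x\|\le N\rho$ and that the nonzero singular values of $f'(\bar x)$ are at least $1/N$. Then, for small $\rho$ and with constants depending on $N$ and $\eta$,*
$$\|f'(x)^\dagger_\lambda\|=O(1),\qquad\|d\|=O(\rho),\qquad \|f(x)+f'(x)d\|+\rho_+=O(\rho^\kappa).$$
*Consequently, an LM sequence that converges to $\bar x\in S$ near $x^*$ with $\|x_k-\bar x\|=O(\rho_k)$ is fast.*

*Proof.* Each singular value of $J:=f'(x)$ is either at least $1/(2N)$ or $O(\rho)$. As $\rho\le\lambda$, (2.1) gives the first two bounds. Since $f(x)=J(x-\bar x)+O(\rho^2)$, (2.1) also gives
$$f(x)+Jd=\lambda(J^\dagger_\lambda)^T(x-\bar x)+O(\rho^\nu)=O(\rho^\kappa).$$
Taylor's formula now bounds $\rho_+$. The last claim follows from $\|x_{k+1}-\bar x\|=O(\rho_{k+1})$ and $\rho_k=O(\|x_k-\bar x\|)$. □

In Lemmas 3.2–3.5, $x^*=0$ is conical of degree $p$. Let $\gamma:=\min\{\delta/2,\nu-1\}$. For $x=\psi(u,a)\notin S$, put
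$$t:=\|u\|,\quad\omega:=\frac ut,\quad\sigma:=t^{p-1},\quad e:=\|x\|^\gamma,\quad\tau:=\frac\rho\lambda,\quad q:=\frac{\sigma^2}{\sigma^2+\lambda}.$$
For $\varepsilon\in(0,1)$, call a ball about $0$ *$\varepsilon$-admissible* if all its points outside $S$ satisfy
$$\lambda\le e\le\varepsilon\quad\text{and}\quad t^{p-2}\tau\le\varepsilon.\tag{3.1}$$
On such a ball, $\tau\le1$ and $\sigma+t+\sqrt\rho\lesssim e$. We have $t^{p-2}\tau=t^{p-2}\rho^{1-\delta}/\eta$. Thus all small balls are $\varepsilon$-admissible if $(p,\delta)\ne(2,1)$, and also if $(p,\delta)=(2,1)$ and $\eta\ge1/\varepsilon$.

We work in an $\varepsilon$-admissible ball with $\varepsilon$ sufficiently small. **The constants in Lemmas 3.2–3.5 do not depend on $\varepsilon$, $\eta$, the ball or the residuals $r_k$.** We abbreviate $g=g(u)$ and $g'=g'(u)$.

**Lemma 3.2.** *Every step satisfies*
$$\|u_+-u\|\lesssim\varepsilon t+e\rho,\qquad\|a_+\|\lesssim\min\{\|g\|,\varepsilon t^p\}+e\rho.\tag{3.2}$$
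*If $\rho\le At^p$ for a fixed $A$, then, with constants depending also on $A$,*
$$u_+-u=-(g')^\dagger_\lambda g+O(eq\rho/\sigma),\qquad\|u_+-u\|\lesssim q\rho/\sigma,\tag{3.3}$$
$$\|g(u_+)\|\le(1-cq)\|g\|+C\varepsilon q\rho.\tag{3.4}$$

*Proof.* Put $z:=f(x)-r+f'(x)d$. Then $\lambda d=-f'(x)^Tz$, and
$$\|r\|\lesssim e\rho,\qquad\|z\|\le2\rho,\qquad\|f'(x)d\|\le2\rho,\qquad\|d\|\le\rho/\sqrt\lambda\le\sqrt\rho\lesssim e.$$
Write $d=\psi'(u,a)(\xi,\alpha)$. By (2.6),
$$f'(x)d=g'\xi+\alpha+O(\|a\|\|\xi\|+\|x\|\|\alpha\|).$$
Taking the $R$-component gives $\|\alpha\|\lesssim\rho$. Hence $z=g+g'\xi+(a+\alpha)+O(e\rho)$. In coordinates, the identity $\lambda d=-f'(x)^Tz$ reads
$$\lambda\Gamma(\xi,\alpha)=-F'^Tz.\tag{3.5}$$
Its second block gives $\|\Pi_Rz\|\lesssim(\lambda+\|x\|)\rho\lesssim e\rho$. Therefore
$$a+\alpha=O(e\rho),\qquad z=g+g'\xi+O(e\rho).\tag{3.6}$$
Its first block gives
$$\lambda\xi=-g'^Tz+O(\lambda e\|\xi\|+\rho\|z\|+\lambda\rho^2).$$
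Here $\|g'^Tz\|\lesssim\sigma\rho$, and $\|z\|\lesssim\sigma+e\rho$ by (3.6). Dividing by $\lambda$ gives the first relation below, and substituting (3.6) gives the second:
$$\|\xi\|\lesssim\sigma\tau+e\rho,\qquad\xi=-(g')^\dagger_\lambda\big(g+O(e\rho)\big)+O(e\|\xi\|+\tau\rho).\tag{3.7}$$

By (3.1), $\sigma\tau\le\varepsilon t$ and $\sigma^2\tau^2\le\varepsilon t^p$. By (2.1) and (3.7), we also have $\|\xi\|^2\lesssim(\|g\|+e\rho)^2/\lambda+\rho^2\lesssim\|g\|+e\rho$. Taylor's formula for $\psi^{-1}$ gives
$$(u_+,a_+)=(u+\xi,a+\alpha)+O(\|\xi\|^2+\rho^2),\tag{3.8}$$
and (3.2) follows.

Now let $\rho\le At^p$. Then $\tau\sigma/q=\tau\sigma+\rho/\sigma\lesssim t$, that is, $\tau\lesssim tq/\sigma$. Lemma 2.2 and (2.1) give
$$\|(g')^\dagger_\lambda\|\lesssim\frac q\sigma+\frac{\|g\|}{t\lambda}\lesssim\frac q\sigma+\frac\tau t\lesssim\frac q\sigma.$$
Since $\rho^2\le\tau\rho\lesssim eq\rho/\sigma$ and $\|\xi\|\lesssim e$, relations (3.7) and (3.8) yield (3.3).

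By (2.2) and (2.4), $\|g-g'(g')^\dagger_\lambda g\|\le(1-cq)\|g\|$. The error term in (3.3) contributes $O(eq\rho)$ to $g(u_+)$. The Taylor remainder of $g$ is at most a constant times
$$t^{p-2}(q\rho/\sigma)^2=q\rho\,\frac{t^{p-2}\rho}{\sigma^2+\lambda}\le\varepsilon q\rho.$$
This proves (3.4). □

**Lemma 3.3.** *Every LM sequence started sufficiently near $0$ stays in the admissible ball and converges to some $\bar x\in S$, with*
$$\|x_k-\bar x\|\lesssim\rho_k^{1/p}.\tag{3.9}$$
*If $\bar x\ne0$, the sequence is fast.*

*Proof.* Put $V:=\max\{\|g\|,\|a\|/C_0\}\asymp\rho$. By (3.2), we can fix $C_0$ so that $\|a_+\|/C_0\le V/2$ for small $\varepsilon$. Fix $C_1$ with $\|g(u)\|\le C_1\|u\|^p$, and put $A_1:=2^{p+1}C_1$.

*Case 1: $V\ge A_1t^p$.* By (3.2), $t_+\le2(V/A_1)^{1/p}$. Hence $V_+\le V/2$ and $\|u_+-u\|\lesssim V^{1/p}$.

*Case 2: $V<A_1t^p$.* Here $\sigma\gtrsim V^{1-1/p}$. After decreasing $c$, (3.3) and (3.4) give
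$$V_+\le(1-cq)V,\qquad\|u_+-u\|\lesssim(V-V_+)/\sigma.\tag{3.10}$$

In both cases,
$$\|u_+-u\|\lesssim V^{1/p-1}(V-V_+)\le p\,(V^{1/p}-V_+^{1/p}).$$
Summation gives $\|x_{k+1}\|\lesssim t_0+V_0^{1/p}$. By induction, the sequence stays in the ball when $x_0$ is small, and $\{u_k\}$ converges.

Suppose that $\inf V_k>0$. Then Case 2 holds eventually, with $q_k$ bounded away from zero, which contradicts (3.10). So $V_k\to0$ and $x_k\to\bar x\in S$. Summing from $k$ onward gives (3.9).

If $\bar x\ne0$, then Case 2 holds eventually, with $\sigma_k$ bounded away from zero. Summing (3.10) gives $\|x_k-\bar x\|=O(\rho_k)$, and Lemma 3.1 applies. □

**Lemma 3.4.** *Let $N:=1+\lceil p/\gamma\rceil$. Suppose that an LM sequence in the admissible ball has $t_l>0$ and $e_l\|a_l\|\le\varepsilon t_l$ for some $l$. Then*
$$\|u_{l+N}-u_l\|\lesssim\varepsilon t_l,\qquad\|a_k\|\lesssim\varepsilon t_k^p\quad\text{for all }k\ge l+N.$$

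*Proof.* Recall that $\rho\lesssim t^p+\|a\|$. If $e\|a\|\le\varepsilon t$, then (3.2) gives $\|u_+-u\|+\|a_+\|\lesssim\varepsilon t$, so $\|a_+\|\le t_+$. Thus the hypothesis persists, and the first claim follows.

For $k>l$ we have $e_k\asymp t_k^\gamma$. By (3.2), the ratios $b_k:=\|a_k\|/t_k^p$ satisfy
$$b_{l+1}\le t_{l+1}^{1-p},\qquad b_{k+1}\le C(t_k^\gamma b_k+\varepsilon).$$
Since $t_k\asymp t_l$ for $l\le k\le l+N$, we get $b_{l+N}\lesssim t_l+\varepsilon\lesssim\varepsilon$. This bound persists because $Ct_k^\gamma\le1/2$. □

**Lemma 3.5.** *Fix $c_0>0$, on which the constants may also depend. Suppose that $\|a\|\le t^p$ and $\|P(\omega)\|\ge c_0$. Then $h:=\sigma^2/\lambda\lesssim\varepsilon$, and*
$$\frac{t_+}t=1-2p\Phi(\omega)h+O(\varepsilon h),\qquad\omega_+=\omega-hG(\omega)+O\big(h(\varepsilon\|G(\omega)\|+t^\gamma)\big).\tag{3.11}$$
*Moreover, for a suitable constant $C_2$, the quantity $\Lambda:=\Phi(\omega)+C_2t^{2\gamma}$ satisfies*
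$$\Lambda-\Lambda_+\gtrsim h(\|G(\omega)\|+t^\gamma)^2.\tag{3.12}$$

*Proof.* Here $\rho\asymp t^p$, $e\asymp t^\gamma$ and $q\le h\asymp t^{p-2}\tau\le\varepsilon$. Put $B:=P'(\omega)^TP'(\omega)$ and $G:=G(\omega)$. Inserting $g=t^p(P(\omega)+O(t))$ and $g'=\sigma(P'(\omega)+O(t))$ into (3.3) gives
$$u_+/t=\omega-h(\mathbb I+hB)^{-1}\nabla\Phi(\omega)+O(ht^\gamma).$$
With $\chi:=2p\Phi(\omega)$, Euler's identity gives $\nabla\Phi(\omega)=\chi\omega+G$ and $B\omega=p\nabla\Phi(\omega)$. Consequently,
$$(\mathbb I+hB)^{-1}\nabla\Phi(\omega)=\frac{\chi\omega+(\mathbb I+hB)^{-1}G}{1+ph\chi},$$
as one checks by applying $\mathbb I+hB$. Taking the norm and the direction of $u_+/t$ gives (3.11).

It follows from (3.11) that
$$\Phi(\omega_+)\le\Phi(\omega)-\tfrac12h\|G\|^2+Cht^{2\gamma},\qquad t_+^{2\gamma}\le(1-ch)t^{2\gamma}.$$
These inequalities give (3.12) when $C_2$ is large. □

At a conical solution, call an LM sequence *slow* if $x_k\to x^*$, the directions $(x_k-x^*)/\|x_k-x^*\|$ converge to a critical direction, and $\|x_{k+1}-x^*\|\ge\frac12\|x_k-x^*\|>0$ for large $k$. We can now state the local convergence theorem.

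**Theorem 3.1.** *Let $x^*\in S$, $\delta\in(0,1]$ and $\nu\in(1,2]$.*

(i) *Suppose that $f'$ is Lipschitz near $x^*$ and that (1.2) holds with $\beta>1/2$. Then, for each $\eta\ge1$, every LM sequence started sufficiently near $x^*$ is fast.*

(ii) *Suppose that $x^*$ is conical of degree $p$. There is $\eta_0\ge1$, equal to $1$ unless $(p,\delta)=(2,1)$, with the following property. For each $\eta\ge\eta_0$ there is $\hat r>0$ such that every LM sequence started in $\mathbf B(x^*,\hat r)$ is either fast or slow.*

*Proof.* (i) By Lemma 2.1, $S=M$ near $x^*$. Since $\Pi_Rf$ is a submersion, $\mathrm d(x,S)\lesssim\rho$. For $\bar x\in S$ near $x^*$, the matrix $f'(\bar x)$ vanishes on the tangent space of $M$, so it has the same rank as $f'(x^*)$. Its nonzero singular values are therefore bounded below uniformly.

Lemma 3.1, applied with a nearest solution, gives $\|d_k\|\le C\rho_k$ and $\rho_{k+1}\le\rho_k/2$ near $x^*$. Hence the sequence stays near $x^*$ and converges to some $\bar x\in S$ with $\|x_k-\bar x\|\le2C\rho_k$. It is fast by Lemma 3.1.

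(ii) Fix a small $\varepsilon$ and an admissible ball, taking $\eta_0:=1/\varepsilon$ if $(p,\delta)=(2,1)$. Consider a sequence as in Lemma 3.3 that is not fast. It does not terminate, and it converges to $0$.

If $t_k<\|a_k\|$ for all large $k$, then $\|x_k\|\lesssim\rho_k$, and the sequence would be fast by Lemma 3.1. So the hypothesis of Lemma 3.4 holds for some $l$. For any such $l$ and all $k\ge l+N$, (3.9) gives
$$t_k^p\lesssim\rho_k\lesssim(\|P(\omega_k)\|+\varepsilon)t_k^p.$$
Thus there is $c_0>0$, independent of $\varepsilon$, $\eta$ and the sequence, such that
$$\|a_k\|\lesssim\varepsilon t_k^p\quad\text{and}\quad\|P(\omega_k)\|\ge c_0\qquad\text{for all }k\ge l+N.\tag{3.13}$$
Lemma 3.5 now applies at all these steps. Since $t_k\to0$, (3.11) gives $\sum h_k=\infty$.

By (3.12), $\Lambda_k$ decreases strictly to a limit $b$, and $\Phi(\omega_k)\to b$. Lemma 2.3(i) gives $(\Lambda_k-b)^\vartheta=O(\|G(\omega_k)\|+t_k^\gamma)$. By concavity and (3.12), for large $k$,
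$$(\Lambda_k-b)^{1-\vartheta}-(\Lambda_{k+1}-b)^{1-\vartheta}\ge c\,h_k(\|G(\omega_k)\|+t_k^\gamma).$$
The right side is therefore summable. By (3.11), $\omega_k$ converges to some $\omega_*$, and $G(\omega_*)=0$ because $\sum h_k=\infty$. Finally, $x_k=u_k+O(t_k^2)$ and $t_{k+1}\ge(1-C\varepsilon)t_k$, so the sequence is slow. □

## 4 Avoidance of the singular solution and superlinear convergence

Throughout this section, $x^*=0$ is conical of degree $p$. The exact iteration map is $T(x):=x-f'(x)^\dagger_\lambda f(x)$, defined for $x\notin S$. Put $\Psi:=\|P\|^{2-\delta}/(2-\delta)$ and $\hat h(t):=t^{2p-2-p\delta}/\eta$. We begin with three lemmas on $T$. In the first, $t$ denotes a fixed scale.

**Lemma 4.1.** *Let $\omega_*\in\mathbb S$ with $P(\omega_*)\ne0$, and let $\varepsilon'>0$. There is a ball $\mathcal D$ about $(\omega_*,0)$ in $K\times R$ such that the following holds for all small $\varepsilon$. Suppose that the points $\psi(t\bar u,t^p\bar a)$ with $(\bar u,\bar a)\in\mathcal D$ lie in an $\varepsilon$-admissible ball. Then the exact step from these points has the form*
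$$u_+/t=\bar u-\hat h(t)X_t(\bar u,\bar a),\qquad a_+/t^p=W_t(\bar u,\bar a),$$
*where $\hat h(t)\lesssim\varepsilon$ and, on $\mathcal D$,*
$$\|X_t-\nabla\Psi(\omega_*)\|\le\varepsilon',\qquad\|X_t'-(\nabla^2\Psi(\omega_*),0)\|\le\varepsilon',\qquad\|W_t'\|\le\varepsilon'.$$

*Proof.* Put $\bar F:=t^{-p}F(t\bar u,t^p\bar a)$ and $\bar\Gamma:=t^{-p}\Gamma_{ua}(t\bar u,t^p\bar a)$. By Taylor's formula with integral remainder, both extend to $C^2$ functions of $(\bar u,\bar a,t)$ across $t=0$, where $\bar F=P(\bar u)+\bar a$.

Let $h:=t^{2p-2}/\lambda$, and write $\xi=-thX$ and $\alpha=t^pW$. With $\bar z:=\bar F-h\bar F_{\bar u}X+\bar F_{\bar a}W$, system (3.5) becomes
$$\Gamma_{uu}X-\lambda t\bar\Gamma W=\bar F_{\bar u}^T\bar z,\qquad\lambda(\Gamma_{aa}W-th\bar\Gamma^TX)=-\bar F_{\bar a}^T\bar z.$$
Put $\tilde h:=t^{2-p}h^2$, and regard $\pi:=(t,\lambda,h,\tilde h)$ for the moment as four independent parameters. At $\pi=0$ this linear system is nonsingular, with solution $X=\nabla\Phi(\bar u)$ and $W=-\bar a$. So $(X,W)$ is a $C^1$ function of $(\bar u,\bar a,\pi)$ for small $\pi$.

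The remainder $(u_+,a_+)-(u+\xi,a+\alpha)$ is a quadratic form in $(\xi,\alpha)$ whose coefficients are $C^1$ in $(u,a,\xi,\alpha)$. It therefore equals
$$t^2h^2Q_1+t^{p+1}hQ_2+t^{2p}Q_3,$$
with each $Q_i$ of class $C^1$ in $(\bar u,\bar a,\pi)$. Divided by $th$, the three scalar factors become $th$, $t^p$ and $t\lambda$. Divided by $t^p$, they become $\tilde h$, $th$ and $t^p$. All six are polynomials in $\pi$ that vanish at $0$. Hence
$$u_+/t=\bar u-h\tilde X(\bar u,\bar a,\pi),\qquad a_+/t^p=\tilde W(\bar u,\bar a,\pi),$$
where $\tilde X$ and $\tilde W$ are $C^1$, $\tilde X(\bar u,\bar a,0)=\nabla\Phi(\bar u)$ and $\tilde W(\bar u,\bar a,0)=0$.

Now insert the actual values $\lambda=\eta t^{p\delta}\|\bar F\|^\delta$ and $h=\hat h(t)\|\bar F\|^{-\delta}$. Near $(\omega_*,0)$ we have $\|\bar F\|\asymp1$, so $h\asymp t^{p-2}\tau$ and $\tilde h\asymp t^{p-2}\tau^2$. By (3.1), $\pi=O(\varepsilon)$. Each component of $\pi$ is a constant times a power of $\|\bar F\|$, so its derivative in $(\bar u,\bar a)$ is also $O(\varepsilon)$. Thus, as $\varepsilon\to0$,
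$$X_t:=\|\bar F\|^{-\delta}\tilde X\to(\|P(\bar u)\|^2+\|\bar a\|^2)^{-\delta/2}\nabla\Phi(\bar u),\qquad W_t:=\tilde W\to0$$
in $C^1$ near $(\omega_*,0)$. At that point, the first limit has value $\nabla\Psi(\omega_*)$ and derivative $(\nabla^2\Psi(\omega_*),0)$. It remains to take $\mathcal D$ small. □

**Lemma 4.2.** *Let $\omega_*$ be a critical direction at which the Hessian of $\Phi|_{\mathbb S}$ has a negative eigenvalue. There is $b>0$ such that the following holds whenever $\varepsilon$ is small and an $\varepsilon$-admissible ball exists. For small $\bar t>0$, the points whose exact sequences tend to $0$ and stay in*
$$\mathcal W:=\{\psi(u,a)\mid 0<t\le\bar t,\ \|\omega-\omega_*\|\le b,\ \|a\|\le bt^p\}$$
*form a null set.*

*Proof.* Put $H:=\nabla^2\Psi(\omega_*)$. The function $\Psi$ is homogeneous of degree $p(2-\delta)\ge2$. Hence $\nabla\Psi(\omega_*)=\chi\omega_*$ with $\chi>0$, and $\omega_*$ is an eigenvector of $H$ with eigenvalue $(p(2-\delta)-1)\chi\ge\chi$.

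The Hessian of $\Psi|_{\mathbb S}$ at $\omega_*$ is the restriction of $H-\chi\mathbb I$ to $\omega_*^\perp$, and it is a positive multiple of the Hessian of $\Phi|_{\mathbb S}$. So the least eigenvalue $\chi_1$ of $H$ is smaller than $\chi$. Let $\Pi$ be the projection onto its eigenspace, and let $\chi_2>\chi_1$ be the next eigenvalue. Note that $\Pi\omega_*=0$.

Fix a small $\varepsilon'$, in particular small compared with $\chi-\chi_1$ and $\chi_2-\chi_1$. Take $\varepsilon\le\varepsilon'$ and $b\le\min\{\varepsilon',1/10\}$ such that the ball $\mathcal D$ of Lemma 4.1 has radius at least $12b$.

For two points of $\mathcal W$ with coordinates $(u,a)$ and $(u',a')$, put
$$\Delta u:=(u'-u)/t,\qquad\Delta a:=(a'-a)/t^p,\qquad y:=\|\Pi\Delta u\|,\qquad\text{where }t=\|u\|.$$
Suppose that they satisfy the cone condition
$$y>0,\qquad\|(\mathbb I-\Pi)\Delta u\|\le y,\qquad\|\Delta a\|\le y.\tag{4.1}$$
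Since $\Pi\omega_*=0$, we have $\|\Delta u\|\le2y\le2b(2+\|\Delta u\|)$. Thus $y\le\|\Delta u\|\le5b$, and at scale $t$ both points lie in $\mathcal D$. Write $\hat h=\hat h(t)$. Lemma 4.1 and the mean value inequality give
$$\begin{aligned}\|\Pi(u'_+-u_+)\|/t&\ge(1-\hat h(\chi_1+2\varepsilon'))\,y,&\quad\|a'_+-a_+\|/t^p&\le2\varepsilon'y,\\ \|(\mathbb I-\Pi)(u'_+-u_+)\|/t&\le(1-\hat h(\chi_2-2\varepsilon'))\,y,&\quad t_+/t&=1-\hat h(\chi+O(\varepsilon')).\end{aligned}$$
So the new pair again satisfies (4.1), and $y_+\ge(1+c\hat h)y$.

Suppose that both sequences stay in $\mathcal W$ and tend to $0$. The formula for $t_+/t$ gives $\sum\hat h(t_k)=\infty$. Then $y_k\to\infty$, which contradicts $y_k\le5b$.

Fix a nonzero $v$ in the range of $\Pi$. Two distinct points on a coordinate line parallel to $(v,0)$ satisfy (4.1). So the Borel set in the statement meets each such line at most once, and it is null by Fubini's theorem. □

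**Lemma 4.3.** *Let $U$ be a small open ball about $0$.*

(i) *For all but countably many $\eta\ge1$, $\det T'\ne0$ almost everywhere in $U\setminus S$.*

(ii) *Suppose that $f$ is analytic and $P$ has the strict saddle property. If $\delta<1$ or $\eta>\|f''(0)\|$, then the same conclusion holds for this $\eta$, after shrinking $U$.*

*Proof.* (i) For fixed $x\notin S$, $\det T'(x)$ is a rational function of $\eta$, of degree bounded in terms of $n$. It tends to $1$ as $\eta\to\infty$. So each $x$ lies in a bounded number of the sets $\{\det T'=0\}$ indexed by $\eta$. The sum of their volumes is therefore finite, and only countably many have positive volume.

(ii) If $\delta=1$, shrink $U$ so that $\|f''\|<\eta$ on $U$. Since $T$ is analytic on $U\setminus S$, it suffices to find a point with $\det T'\ne0$ in each component $\mathcal O$ of $U\setminus S$.

The strict saddle property forces $\dim K\ge2$ and $P(\omega)=0$ at a minimizer $\omega$ of $\Phi|_{\mathbb S}$. By (2.3), $\mathrm d(t\omega,Z)\lesssim t^2$, so $S\cap U\ne\{0\}$. As $U\setminus\{0\}$ is connected, $\mathcal O$ has a boundary point $\bar x\in S\cap U$ with $\bar x\ne0$.

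By (2.3), Lemma 2.1 applies at $\bar x$ with $\beta=1$. So near $\bar x$, the set $S$ is a manifold with tangent space $\ker f'(\bar x)$. Moreover, $f'(\bar x)\ne0$, because $\bar x$ is not interior to $S$. Let $v$ be a unit right singular vector of $f'(\bar x)$ for its largest singular value. After a suitable choice of sign, $x:=\bar x+\theta v\in\mathcal O$ for small $\theta>0$.

Put $J:=f'(x)$ and $z:=f(x)+Jd$. Differentiating $J^Tz+\lambda d=0$ gives
$$\frac{J^TJ+\lambda\mathbb I}\lambda\,T'=\mathbb I-\frac1\lambda\sum_iz_if_i''-\frac1\lambda J^Tf''[d,\cdot]-\frac\delta{\rho^2}\,d\,f(x)^TJ.$$
Let $\theta\to0$. Lemma 3.1 gives $\|J^\dagger_\lambda\|=O(1)$ and $z=o(\lambda)$. We have $f(x)=\theta Jv+O(\theta^2)$ and $v=J^Tw+O(\theta)$ for a fixed $w$. Hence $v-J_\lambda^\dagger Jv=\lambda J^\dagger_\lambda w+O(\theta)$, and $d=-\theta v+o(\theta)$.

The right side above is therefore $\mathbb I+\delta vv^T+o(1)$, plus a term of norm at most $(1+o(1))\|f''(\bar x)\|\rho^{1-\delta}/\eta$. The upper limit of this bound is less than one, so the matrix is invertible for small $\theta$. □

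Let $E_\eta$ be the set of $x_0\in\mathbf B(x^*,\hat r)$ from which at least one LM sequence fails to be fast. With $|\cdot|$ denoting Lebesgue outer measure, its upper density at $x^*$ is
$$D(\eta):=\limsup_{r\to0}\frac{|E_\eta\cap\mathbf B(x^*,r)|}{|\mathbf B(x^*,r)|}.$$
Our main theorem is the following.

**Theorem 4.1.** *Let $\delta\in(0,1]$ and $\nu\in(1,2]$. Suppose that*

(a) *$x^*$ is a conical solution of degree $p\ge2$;*

(b) *its leading form has the strict saddle property.*

*Then the following assertions hold.*

(i) *If $(p,\delta)\ne(2,1)$, then $D(\eta)=0$ for every $\eta\ge1$. That is, outside a set of initial points of density zero at $x^*$, every LM sequence converges to a solution with order at least $\min\{\nu,1+\delta\}$. If $(p,\delta)=(2,1)$, then $D(\eta)\to0$ as $\eta\to\infty$.*

(ii) *There is $\eta_1\ge1$, equal to $1$ unless $(p,\delta)=(2,1)$, such that the following holds for all but countably many $\eta\ge\eta_1$. For almost every $x_0$ in a neighborhood of $x^*$, the exact sequence converges to a solution with order at least $1+\delta$, and so quadratically when $\delta=1$.*

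(iii) *If $f$ is analytic near $x^*$, then no $\eta\ge\eta_1$ is excluded in* (ii) *when $\delta<1$, and no $\eta\ge\eta_1$ with $\eta>\|f''(x^*)\|$ is excluded when $\delta=1$.*

*Proof.* Let $c_0$ be the constant in (3.13).

(i) Let $\varphi_\theta$ be the flow of $-G$ on $\mathbb S$. Let $\Omega$ be the open set of points whose trajectories enter $\{\|P\|<c_0\}$. By Lemma 2.3(i), every other trajectory converges to a critical direction. By (b), the differential of $\varphi_1$ there has an eigenvalue greater than one. Lemma 2.3(ii) shows that $\Omega$ has full measure in $\mathbb S$.

Fix a compact set $\Omega_0\subset\Omega$ and a number $N_1\ge1$. Since $\Phi$ is nonincreasing along the flow, compactness gives $\Theta,c_1>0$ with
$$\|P(\varphi_\theta(\omega))\|\le c_0-c_1\qquad\text{for all }\omega\in\Omega_0,\ \theta\ge\Theta.\tag{4.2}$$
Consider the cone
$$\mathcal K:=\{x\ne0\mid\|x\|\le N_1\|\Pi_Kx\|,\ \Pi_Kx/\|\Pi_Kx\|\in\Omega_0\}.$$
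We claim that $E_\eta$ misses $\mathcal K$ near $0$, provided that an $\varepsilon$-admissible ball exists for an $\varepsilon$ that is small in terms of $\Omega_0$.

Let $x_0\in\mathcal K$ be sufficiently small, and put $\hat\omega:=\Pi_Kx_0/\|\Pi_Kx_0\|$. Suppose that an LM sequence from $x_0$ is not fast. By Lemma 3.3 it stays in the admissible ball and tends to $0$. Since $\|a_0\|\lesssim N_1t_0$ and $e_0$ is as small as we wish, Lemma 3.4 applies with $l=0$. Thus $\|\omega_N-\hat\omega\|\lesssim\varepsilon$, and (3.13) holds for $k\ge N$. By (3.11),
$$\omega_{k+1}=\varphi_{h_k}(\omega_k)+O(\varepsilon h_k),\qquad h_k\lesssim\varepsilon,\qquad\sum_{k\ge N} h_k=\infty.$$
Take the first $k$ with $\theta:=\sum_{j=N}^{k-1}h_j\ge\Theta$. Then $\theta\le\Theta+1$, and the discrete Gronwall inequality gives
$$\|\omega_k-\varphi_\theta(\hat\omega)\|\lesssim\varepsilon\exp(C\Theta).$$
For small $\varepsilon$, this and (4.2) contradict (3.13). The claim is proved.

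The fraction of a ball about $0$ occupied by $\mathcal K$ does not depend on the radius. It can be made arbitrarily close to one by enlarging $\Omega_0$ and $N_1$. The required admissible ball exists for every $\eta\ge1$ if $(p,\delta)\ne(2,1)$, and for $\eta\ge1/\varepsilon$ otherwise. This proves (i).

(ii) and (iii). Take $\nu=2$, so that $\kappa=1+\delta$. The critical directions with $\|P\|\ge c_0$ form a compact set. Cover it by finitely many open caps whose centers lie in it and whose radii $b$ are given by Lemma 4.2.

Fix $\varepsilon$ small enough for Theorem 3.1 and for these finitely many applications of Lemma 4.2. Require also that (3.13) gives $\|a_k\|\le bt_k^p$ for each of these radii. Put $\eta_1:=1/\varepsilon$ if $(p,\delta)=(2,1)$, and $\eta_1:=1$ otherwise.

By Theorem 3.1 and (3.13), an exact sequence started near $0$ that is not fast eventually stays in one of the corresponding sets $\mathcal W$. Its initial point therefore lies in $\bigcup_{k\ge0}T^{-k}(\mathcal Z)$, where $\mathcal Z$ is the union of the null sets from Lemma 4.2.

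For the values of $\eta$ covered by Lemma 4.3, $T$ is a local diffeomorphism on an open subset of full measure in $U\setminus S$. Preimages of null sets under $T$ are then null. Hence the union above is null. □

Hypothesis (b) is close to necessary, as the next result shows.

**Proposition 4.1.** *Let $x^*$ be conical of degree $p$, and let $\eta$ be large if $(p,\delta)=(2,1)$. Suppose that a critical direction $\omega_*$ is a strict local minimizer of $\Phi|_{\mathbb S}$. Then there is an open cone with vertex $x^*$ such that every LM sequence started in it, sufficiently near $x^*$, is slow.*

*Proof.* Choose $b,c_1>0$ such that $\Phi\ge\Phi(\omega_*)$ on the cap $\|\omega-\omega_*\|\le b$, and $\Phi\ge\Phi(\omega_*)+c_1$ on the part of this cap where $\|\omega-\omega_*\|\ge b/2$. We use Lemma 3.5 with $c_0=\|P(\omega_*)\|$.

For small $\varepsilon$ and small $x_0$ in a narrow cone about $\omega_*$, Lemma 3.4 gives
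$$\|\omega_N-\omega_*\|<b/2,\qquad\Lambda_N<\Phi(\omega_*)+c_1.$$
Each later step moves $\omega_k$ by $O(\varepsilon)$ and decreases $\Lambda_k$, so both inequalities persist. Hence $\rho_k\asymp t_k^p$ and $t_{k+1}\ge t_k/2>0$. By Lemma 3.3 the sequence tends to $0$. It is not fast, so it is slow by Theorem 3.1. □

**Remark 4.1.** For $\delta=1$, the exact method with parameter $\eta$ coincides with the exact method with $\eta=1$ applied to $f/\eta$. So a large $\eta$ amounts to a scaling of the equation. We do not know whether $E_\eta$ is null when arbitrary residuals are allowed. We also make no claim for small $\eta$ when $(p,\delta)=(2,1)$, or for singular solutions that violate (2.3).

## 5 Examples

Call $P$ *nondegenerate* if $P'(u):K\to Y$ is onto at every nonzero $u$ with $P(u)=0$. This is the usual regularity condition of $p$-regularity theory, and the first assertion below is of a known type [7, 12]. Condition (a) resembles the index condition for local openness in geometric control [3, Chapter 20].

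**Proposition 5.1.** *Let $f$ be $C^{p+3}$ near $x^*$. Suppose that $g(u)=P(u)+O(\|u\|^{p+1})$, where $P\ne0$ is a nondegenerate homogeneous polynomial map of degree $p\ge2$. Then $x^*$ is conical of degree $p$. Moreover, $P$ has the strict saddle property in each of the following cases:*

(a) *$p=2$, and for every nonzero $y\in Y$ the quadratic form $\langle y,f''(x^*)[u,u]\rangle$ on $K$ has at least $\dim Y$ nonpositive eigenvalues;*

(b) *$f$ is a holomorphic map from a neighborhood of $x^*$ in $\mathbb C^n$ to $\mathbb C^m$, regarded as a real map, and $n>m$.*

*Proof.* As $t\to0$, the maps $g_t(w):=t^{-p}g(tw)$ converge to $P$ in $C^1$ on bounded sets. Near its zeros on $\mathbb S$, the map $P$ is a submersion. There the inverse function theorem gives $\mathrm d(\omega,g_t^{-1}(0))\lesssim\|g_t(\omega)\|$, uniformly for small $t$. On the rest of $\mathbb S$ this bound holds because $\|g_t(\omega)\|\gtrsim1$. Rescaling gives $\|u\|^{p-1}\mathrm d(u,Z)\lesssim\|g(u)\|$.

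If $\|a\|\le\|u\|$, then $\|x\|\lesssim\|u\|$, and (2.3) follows from $\mathrm d(x,S)\lesssim\|a\|+\mathrm d(u,Z)$. Otherwise $\mathrm d(x,S)\le\|x\|\lesssim\|a\|\lesssim\|f(x)\|$. So $x^*$ is conical.

Let $\omega$ be a critical direction and put $y:=P(\omega)$. Then $P'(\omega)^Ty=p\|y\|^2\omega$, so every $v\in\ker P'(\omega)$ is tangent to $\mathbb S$ at $\omega$. For such $v$, the Hessian of $\Phi|_{\mathbb S}$ takes the value
$$\langle y,P''(\omega)[v,v]\rangle-p\|y\|^2\|v\|^2.$$
It thus suffices to find a nonzero $v\in\ker P'(\omega)$ with $\langle y,P''(\omega)[v,v]\rangle\le0$.

(a) Here $P(u)=\frac12\Pi_Yf''(x^*)[u,u]$, and $\langle y,P\rangle\le0$ on a subspace of dimension $\dim Y$. The requirement $P'(\omega)w\in\mathbb Ry$ consists of $\dim Y-1$ linear conditions. So this subspace contains $w\ne0$ with $P'(\omega)w=2\theta y$ for some $\theta$. Then $v:=w-\theta\omega$ lies in $\ker P'(\omega)$, and $P(w)=P(v)+\theta^2y$. Hence $\langle y,P(v)\rangle\le-\theta^2\|y\|^2\le0$. If $v=0$, this would force $\theta=0$ and $w=0$, so $v\ne0$.

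(b) The spaces $K$ and $Y$ are complex, $P$ is holomorphic, and $\dim_{\mathbb C}K-\dim_{\mathbb C}Y=n-m>0$. So $\ker P'(\omega)$ contains nonzero vectors $v$ and $iv$. Since $P''(\omega)[iv,iv]=-P''(\omega)[v,v]$, one of them has the required sign. □

Combining this with Theorem 4.1 gives the following.

**Corollary 5.1.** *Let $f$ be holomorphic with $n>m$, and suppose that its reduced map at $x^*$ has a nondegenerate leading form of some degree $p\ge2$. For $\delta=1$ and each sufficiently large $\eta$, the exact LMM converges quadratically to a solution from almost every point near $x^*$, although (1.2) fails for all $\beta>1/p$.*

**Example 5.1.** Every order $\beta=1/p$ occurs. Corollary 5.1 applies at $0$ to $f(z)=z_1^p+\dots+z_n^p+O(\|z\|^{p+1})$, for holomorphic $f$ and $n\ge2$. A real example is any smooth $f:\mathbb R^2\to\mathbb R$ with $f(x)=\operatorname{Re}(x_1+ix_2)^p+O(\|x\|^{p+1})$. Its leading form is nondegenerate, and $\Phi=\frac12\cos^2(p\theta)$ on the unit circle. The critical directions are nondegenerate maxima, so Theorem 4.1 applies.

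**Example 5.2.** "Almost every" cannot be replaced by "every". The map $f(x)=x_1x_2$ satisfies Proposition 5.1(a). The diagonal is invariant under Algorithm 3.1 and meets $S$ only at $0$. By Lemma 3.5, for $\eta$ as in Theorem 3.1 and large when $\delta=1$, all LM sequences started on the diagonal near $0$, other than at $0$, are slow.

**Example 5.3.** The condition $n>m$ cannot be dropped from Corollary 5.1. For $f(z)=z^p$ on $\mathbb C$, the leading form is nondegenerate and $\|P\|=1$ on $\mathbb S$. Lemma 3.5 applies at every step in an admissible ball, so every sequence started near $0$, other than at $0$, is slow. For $p=2$ we have $\dim Y=2$, and each form in Proposition 5.1(a) has exactly one nonpositive eigenvalue. So $\dim Y$ cannot in general be replaced by $\dim Y-1$ there.
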